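# Meeting Times and the Worst-Case Convergence of Gossip on Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The gossip algorithm of Matei, Somarakis and Baras reaches consensus on every convex metric space when the network is undirected and connected. We determine how slowly it can do so. We construct a single convex metric space that is the slowest for all networks of a given size, along every sample path. On every directed network with a root, the worst-case consensus time equals, within a factor of six, the larger of two classical quantities: the consensus time on the real line and the meeting time of two random walks. For uniform gossip with a fixed weight in $(0,1)$, on a connected undirected graph with $n$ nodes and degree ratio at most $n^\gamma$, $\gamma<1/3$, we prove a law of large numbers. Uniformly in time, the worst-case diameter of the states approaches the largest probability that two walks have not yet met. If the degree ratio is $n^{o(1)}$, we also find the asymptotically exact decay rate of each moment of order $r\ge1$.**

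***Index Terms*—Consensus, convex metric spaces, gossip algorithms, meeting times, concentration.**

## I. Introduction

In a gossip algorithm, agents approach agreement through randomly timed exchanges with single neighbors. For real-valued states, the speed of agreement is studied by spectral methods [3], [6]. Many kinds of data admit convex combinations without forming a vector space. Takahashi's convex metric spaces [16] describe this situation with one inequality, and Matei and Baras [12] formulated the consensus problem in them.

Our starting point is the main theorem of Matei, Somarakis and Baras [13, Theorem 3.1]. On a connected undirected graph, their algorithm drives all distances to zero in the $r$th mean and with probability one. The states converge if the space has an intersection property called Property (C). Their proof dominates the distances by a linear system. They obtain explicit upper bounds for two moments on the complete graph, and no lower bounds.

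Other results concern more special settings. Grohs [9] treated Hadamard spaces, and Bellachehab and Jakubowicz [2] proved exponential convergence of midpoint gossip in CAT(0) spaces. When agents simply copy their neighbors, the algorithm is the voter model, which is dual to coalescing random walks [1], [10]. For reversible walks the coalescence time is at most a constant times the maximal hitting time [15]. In the discrete-time setting of [11], it can exceed the meeting time by a factor of order $\log n$, even when the degree ratio is bounded.

We give matching upper and lower bounds over the whole class of convex metric spaces. The contributions are the following.

1. The linear system of [13] is attained exactly in one space.
2. On every rooted network, the loss of linear structure costs an additive meeting time, up to universal constants.
3. For uniform gossip with a fixed positive self-weight, on undirected graphs whose degrees are not too unequal, the meeting-time distribution alone gives the entire worst-case convergence profile, with no logarithmic loss.

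Several ideas are borrowed. Our extremal space modifies the space of random variables in [13, Section VII-C]. Time reversal and estimates on the spreading of mass ("fragmentation") were used for scalar dynamics by Elboim, Peres and Peretz [5]; see also [17]. The comparison of a martingale's variance with the energy it dissipates appears in [5], [7]. The proof of Theorem 3.1(e) is an entropy argument in the manner of [4]. Whether conditional coalescence probabilities concentrate is also studied in population genetics [14].

Section II recalls the definitions, and Section III states the results. Section IV constructs the extremal space. Sections V and VI prove the two main theorems, and Section VII treats particular networks.

*Basic Notations:* Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}f=\max f-\min f$. Logarithms are natural unless indicated.

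## II. Convex Metric Spaces

*Definition 2.1 ([16]):* A *convex metric space* is a metric space $(\mathcal X,d)$ with a map $\Psi:\mathcal X\times\mathcal X\times[0,1]\to\mathcal X$ such that
$$d(u,\Psi(x,y,\lambda))\le\lambda d(u,x)+(1-\lambda)d(u,y)\tag{1}$$
for all $u,x,y,\lambda$. A set is *convex* if it is closed under $\Psi$. The space has *Property (C)* if every decreasing net of nonempty, bounded, closed, convex sets has nonempty intersection.

By (1), closed balls are convex.

*Remark 2.1:* Property (C) is strictly stronger than completeness. Given a Cauchy sequence $(y_k)$, take the closed balls with centers $y_k$ and radii $\sup_{m\ge k}d(y_k,y_m)$. The first $k$ balls all contain $y_k$. Property (C) therefore gives a point in all the balls, and this point is the limit. On the other hand, in the complete space $\ell^1$ the closed convex hulls of the tails of the standard basis have empty intersection.

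## III. Problem Formulation and Main Results

### A. Communication Model

Let $V=\{1,\dots,n\}$, $n\ge2$. The agents have independent Poisson clocks of rates $\mu_i\ge0$. When its clock rings, agent $i$ independently selects $l\ne i$ with probability $p_{il}$. Thus *updates of type $(i,l)$* form independent Poisson processes of rates $q_{il}=\mu_ip_{il}$.

Draw an arc $i\to l$ when $q_{il}>0$. The network is *rooted* if some node can be reached from every node, and *irreducible* if every node can.

### B. Randomized Gossip Algorithm

Agent $i$ has a weight $\lambda_i\in[0,1)$ and a deterministic initial state in $\mathcal X$. As in [13], an update of type $(i,l)$ replaces $x_i$ by $\Psi(x_i,x_l,\lambda_i)$. We take paths to be right-continuous and put
$$D(t)=\max_{i,j}d(x_i(t),x_j(t)).$$

The *associated walk* is the continuous-time Markov chain with rates $w_{il}=(1-\lambda_i)q_{il}$. Let $h_t(i,j)$ be the probability that two independent copies, started at $i$ and $j$, have not met by time $t$. Define
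$$H(t)=\max_{i,j}h_t(i,j),\qquad \alpha=-\lim_{t\to\infty}t^{-1}\log H(t).$$
The limit exists because $H$ is submultiplicative. We compare three times:

- $T_{\rm meet}$ is the first $t$ with $H(t)\le1/2$.
- $T_{\mathbb R}$ is the first $t$ with $E\{D(t)\}\le D(0)/2$ for all initial states in $\mathbb R$, with its usual convex structure.
- $T_{\rm cvx}$ is the first $t$ with $E\{D(t)\}\le D(0)/2$ for all initial states in all convex metric spaces.

**Theorem 3.1:** There is a convex metric space $\mathcal F$, depending only on $n$, with points $o_1,\dots,o_n$ at mutual distance one, for which the following holds on every network. Write $\Delta(t)$ for the diameter $D(t)$ of the algorithm started in $\mathcal F$ from $x_i(0)=o_i$.

(a) In every convex metric space, under the same updates,
$$D(t)\le D(0)\Delta(t),\qquad E\{d(x_i(t),x_j(t))\}\le D(0)h_t(i,j).$$
Both are equalities for the run in $\mathcal F$.

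(b) If the network is rooted, then $\alpha>0$. In every convex metric space, $E\{D(t)^r\}\le n^2H(t)D(0)^r$ for $r\ge1$, and $\limsup t^{-1}\log D(t)\le-\alpha$ with probability one. If the network is not rooted, then $\Delta\equiv1$ with probability one.

(c) If the network is rooted and $\mathcal X$ is complete, then with probability one there is $x^*\in\mathcal X$ with $d(x_i(t),x^*)\le D(t)$ for all $i,t$.

(d) If the network is rooted, then
$$\max\{T_{\rm meet},T_{\mathbb R}\}\le T_{\rm cvx}\le3(T_{\rm meet}+T_{\mathbb R}).$$

(e) If the associated walk is irreducible and reversible and $\lambda=\min_i\lambda_i>0$, then with probability one $\lim t^{-1}\log\Delta(t)$ exists and lies in $[-4\alpha/\lambda,-\alpha]$.

Parts (b) and (c) are elementary, and by Remark 2.1 they already contain the theorem of [13]. Parts (a), (d) and (e) show which rates are best possible. For the standard choice of parameters we can identify the leading constants.

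*Assumption 3.1:* The network is a connected, simple, undirected graph, with $\mu_i=\mu>0$, $\lambda_i=\lambda\in(0,1)$, and neighbors chosen uniformly. We write $\kappa$ for the ratio of the largest degree to the smallest.

**Theorem 3.2:** Let Assumption 3.1 hold, with $\lambda$ fixed.

(a) For each $\gamma\in[0,1/3)$ there is $c>0$ such that, if $\kappa\le n^\gamma$ and $n\ge n_0(\gamma,\lambda)$,
$$\Pr\Big(\sup_{t\ge0}\,(\Delta(t)-H(t))>n^{-c}\Big)\le e^{-n^c},$$
$$\Pr\Big(\sup_{t\ge0}|\Delta(t)-H(t)|>n^{-c}\Big)\le n^{-c}.$$
Moreover, $T_{\rm meet}\le T_{\rm cvx}\le2T_{\rm meet}$.

(b) Let $\alpha_r=-\lim t^{-1}\log E\{\Delta(t)^r\}$. Along any sequence of graphs with $n\to\infty$ and $\kappa=n^{o(1)}$, for each fixed $r\ge1$,
$$\alpha_r=(1-o(1))\,r\alpha .$$

Both parts cover all connected regular graphs and all connected graphs of bounded degree. No expansion or symmetry is required.

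## IV. Preliminary Results

Put $\beta_i=1-\lambda_i$. On the real line, an update of type $(i,l)$ is multiplication by the stochastic matrix $B_{il}$ that replaces $f(i)$ by $\lambda_if(i)+\beta_if(l)$.

Let $Z=\{(a,b)\in V^2:a\ne b\}$, and extend functions on $Z$ by zero on the diagonal. For $z\in Z$, let $z^{il}$ be obtained by replacing the coordinate equal to $i$, if there is one, by $l$. Define
$$A_{il}g(z)=\lambda_ig(z)+\beta_ig(z^{il}),\qquad Wg(z)=\sum_{i,l}w_{il}\big(g(z^{il})-g(z)\big).$$
Then $W=\sum q_{il}(A_{il}-I)$ generates two independent walks killed when they meet. It is the matrix $\boldsymbol W$ of [13], written on ordered pairs.

Let $A(t)$ and $B(t)$ be the products of these matrices over the updates in $[0,t]$, with the latest factor on the left. Let $\tilde A(t)$ and $\tilde B(t)$ be the products in the opposite order. The number of updates is Poisson and their types are i.i.d. Hence, for each fixed $t$, reversing the order does not change the law, and
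$$E\{A(t)\}=e^{tW},\qquad h_t=e^{tW}\mathbf 1.\tag{2}$$

Since $A_{il}$ is the principal submatrix of $B_{il}\otimes B_{il}$ indexed by $Z$,
$$A(t)\big((i,j),(a,b)\big)\le B(t)(i,a)\,B(t)(j,b),\tag{3}$$
and the same holds for the reversed products.

Put $\eta_t=A(t)\mathbf 1$. Applying (1) at each update gives, as in [13, Proposition 4.1],
$$d(x_i(t),x_j(t))\le D(0)\,\eta_t(i,j).\tag{4}$$

We now construct a space in which (4) is an equality. The points of $\mathcal F$ are formal *terms*. The symbols $o_1,\dots,o_n$ are terms of depth zero. If $x\ne y$ are terms and $0<\lambda<1$, then $[x,y,\lambda]$ is a term, whose depth is one more than the larger of their depths. Its *subterms* are itself and the subterms of $x$ and $y$. Set $\Psi(x,y,\lambda)=[x,y,\lambda]$ in this case, and otherwise set
$$\Psi(x,x,\lambda)=x,\qquad\Psi(x,y,1)=x,\qquad\Psi(x,y,0)=y.$$

Give each compound term its own independent coin. Define random labels by $\xi(o_i)=i$, and let $\xi([x,y,\lambda])$ be $\xi(x)$ or $\xi(y)$ according to that term's coin, with probabilities $\lambda$ and $1-\lambda$. Put $d(x,y)=\Pr(\xi(x)\ne\xi(y))$. The coins serve only to define $d$.

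*Proposition 4.1:* $(\mathcal F,d,\Psi)$ is a convex metric space.

*Proof:* Clearly $d$ is a pseudometric with $d(o_i,o_j)=1$ for $i\ne j$. If $z=[x,y,\lambda]$ is not a subterm of $u$, its coin is independent of $(\xi(x),\xi(y),\xi(u))$. Therefore
$$d(u,z)=\lambda d(u,x)+(1-\lambda)d(u,y).\tag{5}$$
If $u\ne z$ and $u$ is no deeper than $z$, then (5) gives $d(u,z)\ge\min\{\lambda,1-\lambda\}d(x,y)$. Induction on the larger depth shows that $d$ is a metric.

Inequality (1) is trivial unless $\Psi(x,y,\lambda)=z=[x,y,\lambda]$. For such $z$ we use induction on the depth of $u$. The case $u=z$ is clear, and (5) covers the case where $z$ is not a subterm of $u$. In the remaining case, $u=[u',u'',\lambda']$ is deeper than $x$, $y$ and $z$. By (5),
$$d(u,\cdot)=\lambda'd(u',\cdot)+(1-\lambda')d(u'',\cdot)$$
at each of these three points. So (1) for $u$ follows from (1) for $u'$ and $u''$. ■

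*Proposition 4.2:* If $x_i(0)=o_i$ for all $i$, then $d(x_i(t),x_j(t))=\eta_t(i,j)$ for all $i,j,t$.

*Proof:* We show that at an update of type $(i,l)$, inequality (1) is an equality for every current state $u$. This is trivial if $\lambda_i=0$ or $x_i=x_l$. Otherwise, by (5), it suffices to show that $z=[x_i,x_l,\lambda_i]$ is not a subterm of a current state.

Every compound subterm of a current state was formed at an earlier update, as the new state of an agent $k$ with $\lambda_k>0$. The state of such an agent always has leftmost symbol $o_k$, and its depth never decreases. Thus only agent $i$ could have formed $z$. This is impossible, because $z$ is deeper than the present state of $i$. ■

In particular, $\Delta(t)=\max\eta_t$ is the maximal row sum of $A(t)$. It is nonincreasing, and $E\{\Delta(t)^r\}$ is submultiplicative, so the limit defining $\alpha_r$ exists. By (2),
$$H(t)\le E\{\Delta(t)\}\le n^2H(t).\tag{6}$$

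## V. Proof of Theorem 3.1

### A. Proof of Parts (a), (b) and (c)

Part (a) follows from (2), (4) and Propositions 4.1 and 4.2.

In a rooted network, both walks are at a given root at time one with positive probability. Hence $H(1)<1$ and $\alpha>0$. The moment bound follows from (6) and $\Delta^r\le\Delta$. For $\alpha'<\alpha$, (6) shows that $\sum_{k\in\mathbb N}e^{\alpha'k}\Delta(k)$ has finite expectation, so it is finite with probability one. Monotonicity of $\Delta$ gives the almost sure bound.

A network without a root has two disjoint closed classes. For $i,j$ in different classes, $h_t(i,j)=1$ for all $t$, so $\Delta\equiv1$. This proves (b).

By convexity of balls, all states after time $t$ lie within $D(t)$ of $x_i(t)$. Since $D(t)\to0$, the trajectories are Cauchy and have a common limit in that ball. This proves (c). ■

### B. Proof of Part (d)

The lower bound follows from (6) and the fact that $\mathbb R$ is a convex metric space.

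Let $R(t)=\sup_{f\in[0,1]^V}E\{\operatorname{osc}B(t)f\}$, so that $T_{\mathbb R}$ is the first time with $R\le1/2$. Like $H$, the function $R$ is continuous and submultiplicative. Let $\pi$ be a stationary law of the associated walk. Then $E\{\pi B(t)\}=\pi$.

Consider any convex metric space, with $D(0)\le1$. Run the algorithm until time $s$, and put $f^k(a)=d(x_k(s),x_a(s))\in[0,1]$ for $k\in V$. Let $B'$ be the product of the scalar update matrices over $(s,s+t]$. It is independent of the vectors $f^k$. Apply (1) with the fixed point $u=x_k(s)$ to obtain
$$d(x_k(s),x_a(s+t))\le(B'f^k)(a).$$
For every $k$ we therefore have
$$D(s+t)\le2\max B'f^k\le2\pi B'f^k+2\operatorname{osc}B'f^k.$$
By part (a), $E\{\pi B'f^k\}=E\{\pi f^k\}\le H(s)$. Consequently
$$E\{D(s+t)\}\le2H(s)+2R(t).$$
For $s=3T_{\rm meet}$ and $t=3T_{\mathbb R}$, the right side is at most $1/2$. ■

### C. Proof of Part (e)

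After $k$ updates, all entries of $\eta$ are at least $\lambda^k$, so their logarithms are integrable. The Furstenberg–Kesten theorem for i.i.d. matrix products [8], together with monotonicity, shows that $t^{-1}\log\Delta(t)$ converges almost surely to $\lim t^{-1}E\{\log\Delta(t)\}$. In view of (b), it remains to bound this expectation from below.

Put $\varpi(a,b)=\pi_a\pi_b$. By reversibility, $W$ is self-adjoint on $\ell^2(Z,\varpi)$. Its largest eigenvalue is $-\alpha$, and it has a corresponding unit eigenvector $v\ge0$. Thus
$$\alpha=\sum_{\{z,z'\}}c(z,z')\big(v(z)-v(z')\big)^2+\sum_z\varpi(z)k(z)v(z)^2,\tag{7}$$
where $c(z,z')=\varpi(z)W(z,z')$ is symmetric and $k(z)$ is the rate of jumping from $z$ to the diagonal.

Let $\Phi(t)=E\{\sum_z\varpi(z)v(z)^2\log\eta_t(z)\}$. Then $\Phi(0)=0$, and
$$\Phi'(t)=E\Big\{\sum_z\varpi(z)v(z)^2\sum_{i\in z,\,l}q_{il}\log\Big(\lambda_i+\beta_i\frac{\eta_t(z^{il})}{\eta_t(z)}\Big)\Big\}.$$

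For $x>0$ and $p\in[0,1]$, concavity gives $\log(\lambda_i+\beta_ix)\ge p\log x-\mathrm{KL}(p\|\beta_i)$. The binary relative entropy satisfies $\mathrm{KL}(p\|\beta_i)\le(p-\beta_i)^2/(\lambda_i\beta_i)$. Taking $p=\theta\beta_i$ with $\theta\in[0,1]$ yields
$$q_{il}\log(\lambda_i+\beta_ix)\ge w_{il}\big[\theta\log x-(1-\theta)^2/\lambda\big].$$

Consider $\{z,z'\}$ with $v(z)\ge v(z')$ and $v(z)>0$. Use $\theta=v(z')^2/v(z)^2$ for the transition $z\to z'$, and $\theta=1$ for $z'\to z$. The logarithms cancel, and the two transitions contribute at least
$$-\frac{c(z,z')}{\lambda}\,\frac{(v(z)^2-v(z')^2)^2}{v(z)^2}\ge-\frac4\lambda c(z,z')\big(v(z)-v(z')\big)^2 .$$
For transitions to the diagonal, use $q_{il}\log\lambda_i\ge-w_{il}/\lambda$. Now (7) gives $\Phi'\ge-4\alpha/\lambda$. Hence $E\{\log\Delta(t)\}\ge\Phi(t)\ge-4\alpha t/\lambda$. ■

## VI. Rate of Convergence on Large Networks

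The factor $n^2$ in (6) costs a factor $\log n$ in time. We remove it with a concentration inequality that applies to directed networks as well.

### A. Concentration of the Distances

In this subsection the network is irreducible, $\lambda=\min\lambda_i>0$ and $\mu=\max\mu_i$. Let $\pi_*=\max\pi_i$ and $\rho_i=\pi_i/\pi_*$. Define
$$S(f)=\sum_i\rho_if(i)^2,\qquad\mathcal E(f)=\sum_{i,l}\rho_iw_{il}\big(f(l)-f(i)\big)^2.$$
Let $T_{\rm loc}$ be the least constant such that
$$(\max f)^4\le T_{\rm loc}\,S(f)\,\mathcal E(f)\quad\text{whenever }0\le\min f\le\tfrac12\max f.\tag{8}$$
It is finite by homogeneity, compactness and irreducibility.

*Lemma 6.1:* Let $Y$ be a bounded adapted process on $[u_0,u_1]$. Suppose that it is absolutely continuous between updates, and jumps by a predictable amount $J_{il}$ at an update of type $(i,l)$. Let $\theta>0$, and suppose that up to a stopping time $\sigma\ge u_0$,
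$$\theta|J_{il}|\le1,\qquad\dot Y+\sum q_{il}J_{il}+\theta\sum q_{il}J_{il}^2\le0.$$
Then for $y>0$, the probability that $Y_u>Y_{u_0}+y$ for some $u\le\min\{\sigma,u_1\}$ is at most $e^{-\theta y}$.

*Proof:* The drift of $e^{\theta Y}$ is $e^{\theta Y}[\theta\dot Y+\sum q_{il}(e^{\theta J_{il}}-1)]$. It is nonpositive up to $\sigma$, since $e^x\le1+x+x^2$ for $|x|\le1$. Apply the maximal inequality for nonnegative supermartingales. ■

The next lemma bounds the influence of a single agent.

*Lemma 6.2:* Let $L\ge1$, $K=20L/\lambda$, $a\in V$ and $u>0$. With probability at least $1-e^{-L}$,
$$\sum_i\pi_iB(u)(i,a)\le K\pi_*,\qquad\max_iB(u)(i,a)\le\max\Big\{\Big(\frac{2K^2T_{\rm loc}}{\lambda u}\Big)^{1/4},\,2K\pi_*\Big\}.$$

*Proof:* Let $f_t=B(t)(\cdot,a)\in[0,1]^V$. An update of type $(i,l)$ changes $S(f)$ by
$$\rho_i\beta_i\big(f(l)^2-f(i)^2\big)-\rho_i\lambda_i\beta_i\big(f(l)-f(i)\big)^2.$$
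After multiplication by $q_{il}$, the first terms sum to zero by stationarity. Hence $S(f_t)$ has drift at most $-\lambda\mathcal E(f_t)$. Similarly, $\sum\rho_if_t(i)$ has drift zero. Put
$$Y_t=\sum_i\rho_if_t(i)+S(f_t)+\frac\lambda2\int_0^t\mathcal E(f_{t'})\,dt'.$$
Its drift is at most $-\lambda\mathcal E/2$. Its jumps satisfy $|J_{il}|\le3\rho_i\beta_i|f(l)-f(i)|\le3$, so $\sum q_{il}J_{il}^2\le9\mathcal E$.

Apply Lemma 6.1 with $\theta=\lambda/18$ and $y=18L/\lambda$. Since $Y_0\le2$, we have $Y\le K$ throughout $[0,u]$ with probability at least $1-e^{-L}$. This gives the first inequality.

On the same event, some $t\le u$ has $\mathcal E(f_t)\le2K/(\lambda u)$, while $S(f_t)\le K$. If $\min f_t\le\frac12\max f_t$, apply (8). Otherwise $\max f_t\le2\pi f_t\le2K\pi_*$. Since $\max f_u\le\max f_t$, the second inequality follows. ■

*Proposition 6.1:* Let $0<\delta\le1$ and $L\ge1$ satisfy $440\pi_*L^2\le\lambda\delta^2$, and put
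$$s=2\cdot10^7\,T_{\rm loc}L^6\lambda^{-3}\delta^{-8}.\tag{9}$$
For each $g:Z\to[0,1]$ and $t\ge0$, with probability at least $1-4n^2(1+\mu t)e^{-L}$,
$$\tilde A(s+t)g\le\tilde A(s)e^{tW}g+\delta\mathbf 1.\tag{10}$$
In particular,
$$\Pr\big(\Delta(s+t)>H(t)+\delta\big)\le4n^2(1+\mu t)e^{-L}.\tag{11}$$

*Proof:* Put $\varepsilon=\delta^2/(11L)$. By Lemma 6.2 and the choice of constants, $\Pr(\tilde B(u)(i,a)>\varepsilon)\le e^{-L}$ for all $i,a$ and each $u\ge s$.

We first make this uniform in $u$. Let $\sigma_{ia}$ be the first $u\ge s$ with $\tilde B(u)(i,a)>\varepsilon$. This entry can decrease only when agent $a$ updates. By the strong Markov property, it stays above $\varepsilon$ for a further time $1/\mu$ with probability at least $e^{-1}$. Hence
$$\frac{\Pr(\sigma_{ia}\le s+t)}{e\mu}\le\int_s^{s+t+1/\mu}\Pr\big(\tilde B(u)(i,a)>\varepsilon\big)\,du\le\Big(t+\frac1\mu\Big)e^{-L}.$$
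So $\sigma=\min\sigma_{ia}$ satisfies
$$\Pr(\sigma\le s+t)\le e\,n^2(1+\mu t)e^{-L}.\tag{12}$$

Fix $z_0\in Z$, and let $\nu_u$ be row $z_0$ of $\tilde A(u)$. By (3),
$$\sum_{z\ni i}\nu_u(z)\le2\varepsilon\qquad(i\in V,\ s\le u<\sigma).\tag{13}$$

For $s\le u\le s+t$, let $g_u=e^{(s+t-u)W}g$, which takes values in $[0,1]$. Let $\psi(x)=x+\delta x(1-x)$. This function maps $[0,1]$ into itself, vanishes at zero and is 2-Lipschitz there. Consider
$$Y_u=\sum_z\nu_u(z)\psi(g_u(z)).$$
Suppressing the time index, its derivative between updates and its jumps are
$$\dot Y=-\sum_z\nu(z)\psi'(g(z))\,Wg(z),\qquad J_{il}=\beta_i\sum_{z\ni i}\nu(z)\big[\psi(g(z^{il}))-\psi(g(z))\big].$$
Since $\psi(y)-\psi(x)-\psi'(x)(y-x)=-\delta(y-x)^2$, we obtain
$$\dot Y+\sum q_{il}J_{il}=-\delta\Gamma,\qquad\Gamma=\sum_{i,l}w_{il}\sum_{z\ni i}\nu(z)\big(g(z^{il})-g(z)\big)^2.$$
Up to time $\sigma$, (13) and the Cauchy–Schwarz inequality give
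$$|J_{il}|\le2\varepsilon,\qquad\sum q_{il}J_{il}^2\le8\varepsilon\Gamma.$$

Lemma 6.1 therefore applies with $\theta=\delta/(8\varepsilon)$ and $y=3\delta/4$, for which $\theta y\ge L$. It yields
$$\Pr\big(\sigma>s+t,\ Y_{s+t}>Y_s+3\delta/4\big)\le e^{-L}.$$
Because $x\le\psi(x)\le x+\delta/4$, we have $\nu_{s+t}g\le Y_{s+t}$ and $Y_s\le\nu_se^{tW}g+\delta/4$. A union bound over $z_0$, together with (12), proves (10).

For (11), take $g=\mathbf 1$. The matrix $\tilde A(s)$ is substochastic, and $\tilde A(s+t)$ has the law of $A(s+t)$. ■

### B. Estimates Under Uniform Neighbor Selection

Let Assumption 3.1 hold. Rescale time so that $(1-\lambda)\mu=1$, which does not affect Theorem 3.2. The associated walk is then the rate-one simple random walk. Its stationary law is proportional to the degrees, so
$$n^{-2}\le\pi_a,\qquad\pi_*\le\kappa\pi_a,\qquad\pi_*\le\min\{\kappa/n,1/2\}.$$
Norms on $Z$ refer to the weights $\varpi(a,b)=\pi_a\pi_b$. Thus $\|g\|_2\le\|g\|_\infty\le n^2\|g\|_2$ and $\|e^{tW}g\|_2\le e^{-\alpha t}\|g\|_2$.

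*Lemma 6.3:* We have $T_{\rm loc}\le40\kappa^2$ and $1/(3n^3)\le\alpha\le4\pi_*$. For $s,t>0$, we have $H(t)\le n^3/t$ and
$$H(t)-H(t+s)\le\min\Big\{\pi_*(1+2t+2s),\ \frac{4s\log n}{t}\Big\}.\tag{14}$$

*Proof:* Let $d_-$ and $d_+$ be the extreme degrees. Suppose that $f\ge0$, $f(a)=\max f=1$ and $\min f\le1/2$. Let $U=\{f>1/2\}$ and $k=|U|$. Let $Q$ be the sum of the squared differences of $f$ over all edges. Then $S(f)\ge k/(4\kappa)$ and $\mathcal E(f)=2Q/d_+$.

If $k\le d_-/2$, then $a$ has at least $d_-/2$ neighbors outside $U$, and $Q\ge d_-/8$. Otherwise take a shortest path $a=v_0,\dots,v_m$ to the complement of $U$. The nodes $v_0,v_3,\dots$ of index at most $m-2$ have disjoint neighborhoods inside $U$. Hence $m\le1+3k/d_-\le5k/d_-$, and Cauchy–Schwarz gives $Q\ge1/(4m)$. In both cases $Q\ge d_-/(20k)$, so $S(f)\mathcal E(f)\ge1/(40\kappa^2)$.

For a reversible continuous-time chain, the maximal expected meeting time is at most the maximal expected hitting time [1, Proposition 14.5]. For simple random walk, the latter is at most $n^3$ [1, Chapter 6]. Markov's inequality gives $H(t)\le n^3/t$, and submultiplicativity gives $\alpha\ge(\log2)/(2n^3)$.

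Next, $\langle\mathbf 1,\mathbf 1\rangle=1-\sum\pi_a^2\ge1-\pi_*$ and $-\langle\mathbf 1,W\mathbf 1\rangle=2\sum\pi_a^2\le2\pi_*$. The Rayleigh quotient gives $\alpha\le4\pi_*$. Since $W\mathbf 1\le0$ and $h_t\le1$, we also have $\frac d{dt}\langle\mathbf 1,h_t\rangle=\langle W\mathbf 1,h_t\rangle\ge-2\pi_*$. Therefore $H(t)\ge1-\pi_*(1+2t)$, which gives the first bound in (14).

For the second bound, fix $z$ and consider the entire function $F(\zeta)=(\exp(e^\zeta W)\mathbf 1)(z)$. It is bounded by one on the real axis. For $|\operatorname{Im}\zeta|\le3/2$ we have $\operatorname{Re}e^\zeta>0$, so self-adjointness gives $|F|\le n^2$. Hadamard's three-lines theorem now gives
$$|F(\zeta)|\le n^{4|\operatorname{Im}\zeta|/3}\le4\qquad\text{for }|\operatorname{Im}\zeta|\le1/\log n.$$
By Cauchy's estimate, $|F'|\le4\log n$ on the real axis. Equivalently, $|\partial_th_t(z)|\le4(\log n)/t$. ■

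### C. Proof of Part (a) of Theorem 3.2

Let $b=(1-3\gamma)/20$, $\delta=n^{-b}$ and $L=n^b$. Throughout, $n$ is large in terms of $\gamma$ and $\lambda$. The hypothesis of Proposition 6.1 holds, since $\pi_*L^2\delta^{-2}\le n^{\gamma-1+4b}\to0$. The time (9) satisfies
$$s\pi_*=O(n^{3\gamma-1+14b})=O(n^{-6b}).$$
Use the first bound in (14) for $t\le\sqrt{s/\pi_*}$ and the second for larger $t$. This gives
$$\sup_t\big(H(t)-H(t+s)\big)=O(n^{-3b}\log n)\le\delta.$$
By (11), for every $t\le n^4$,
$$\Pr\big(\Delta(t)>H(t)+2\delta\big)\le p:=4n^2(1+\mu n^4)e^{-L}.\tag{15}$$
For $t\le s$ this is trivial, because then $H(t)\ge1-\delta$.

The function $H$ is continuous and decreases from one to zero. For $\epsilon\in[\delta,1/2]$, choose a grid $0=t_0<\dots<t_k$ with $H(t_j)=1-j\epsilon$ and $\epsilon\le H(t_k)<2\epsilon$. It has at most $1/\epsilon$ points, and $t_k\le n^3/\epsilon\le n^4$.

First take $\epsilon=\delta$ and apply (15) at the grid points. Since $\Delta$ and $H$ are nonincreasing,
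$$\Pr\Big(\sup_t(\Delta-H)>4\delta\Big)\le p/\delta.$$

For the opposite direction, (6) and (15) give, for $t\le n^4$,
$$E\{(H(t)-\Delta(t))_+\}\le E\{(\Delta(t)-H(t))_+\}\le2\delta+p\le3\delta.$$
Take $\epsilon=\delta^{1/3}$. By Markov's inequality, $H-\Delta\le\epsilon$ at every grid point, except with probability $3\delta/\epsilon^2=3\epsilon$. Monotonicity then gives $\sup_t(H-\Delta)\le2\epsilon$.

Both probability bounds follow with $c=b/4$. Finally, $H(2T_{\rm meet})\le1/4$, so $E\{\Delta(2T_{\rm meet})\}\le1/2$ for large $n$. Together with Theorem 3.1, this gives $T_{\rm meet}\le T_{\rm cvx}\le2T_{\rm meet}$. ■

### D. Proof of Part (b) of Theorem 3.2

Jensen's inequality and (6) give $\alpha_r\le r\alpha$. For the converse, take
$$\delta=n^{-1/20},\qquad L=(\log n)^2,\qquad K=20L/\lambda,\qquad t=\frac{\log n}{40\alpha},$$
so that $e^{-\alpha t}=\sqrt\delta$. Proposition 6.1 applies for large $n$. By Lemma 6.3, $s\le n^{2/5+o(1)}$, $\alpha s\to0$ and $t\le n^4$. Thus $u=s+t$ equals $(1+o(1))t$.

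By Lemma 6.2, outside an event of probability $2ne^{-L}$, both $\pi\tilde B(s)$ and $\pi\tilde B(u)$ are at most $K\kappa\pi$. By (3), $\tilde A(s)$ and $\tilde A(u)$ then have norm at most $(K\kappa)^2$ on $\ell^1(\varpi)$. They are substochastic, so by Cauchy–Schwarz their norms on $\ell^2(\varpi)$ are at most $K\kappa$.

Fix a nonzero $g\ge0$, and let $m=\lceil2\log_2n\rceil$. For $0\le j<m$, let $g_j$ be the restriction of $g$ to the set where $2^{-j-1}<g/\|g\|_\infty\le2^{-j}$. Let $g_m$ be the remainder, so that $\|g_m\|_\infty\le\|g\|_2$. Then
$$\|g_j\|_\infty\|g_j\|_1\le2\|g\|_2^2\qquad(0\le j\le m).$$

Apply (10) to each nonzero $g_j$, scaled to have maximum one. Outside an event of total probability $n^{O(1)}e^{-(\log n)^2}$, the excesses
$$y_j=\big(\tilde A(u)g_j-\tilde A(s)e^{tW}g_j\big)_+$$
satisfy $\|y_j\|_\infty\le\delta\|g_j\|_\infty$ and $\|y_j\|_1\le(K\kappa)^2\|g_j\|_1$. Hence $\|y_j\|_2\le K\kappa\sqrt{2\delta}\,\|g\|_2$. Summing over $j$ gives
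$$\|\tilde A(u)g\|_2\le K\kappa\big(e^{-\alpha t}+(m+1)\sqrt{2\delta}\big)\|g\|_2=n^{-1/40+o(1)}\|g\|_2 .$$

On the exceptional event we still have $\|\tilde A(u)g\|_2\le n^2\|g\|_2$. For fixed $r$, it follows that uniformly in $g\ge0$,
$$E\{\|A(u)g\|_2^r\}\le n^{-r/40+o(1)}\|g\|_2^r.$$
Apply this conditionally on successive intervals of length $u$, whose updates are independent. We obtain
$$E\{\Delta(ku)^r\}\le n^{2r}\big(n^{-r/40+o(1)}\big)^k.$$
Letting $k\to\infty$ gives $\alpha_r\ge(r/40-o(1))(\log n)/u=(1-o(1))r\alpha$. ■

## VII. The Gossip Algorithm on Particular Networks

In these examples Assumption 3.1 holds, with $\lambda$ and $\mu$ fixed.

### A. The Complete Graph

Two distinct walks meet at the constant rate $\alpha=2(1-\lambda)\mu/(n-1)$, so $H(t)=e^{-\alpha t}$. Theorem 3.1(a) shows that the first-moment rate of [13, Proposition 6.1] cannot be improved. For the second moment, [13, Proposition 6.2] gives the rate $(1+\lambda)\alpha$. By Theorem 3.2(b), the true worst-case rate is $(2-o(1))\alpha$.

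### B. Cycles and Tori

Here the meeting time is a hitting time of the difference of the two walks. For a torus with $n$ nodes and equal sides, it has order $n^2$ in dimension one, $n\log n$ in dimension two, and $n$ in each fixed higher dimension [1]. By Theorem 3.2(a), these are the exact orders of $T_{\rm cvx}$.

### C. The Star

On the star, $T_{\rm meet}=O(1)$. However, two leaves that have never updated remain at distance one in $\mathcal F$, so $T_{\rm cvx}$ is at least of order $\log n$. Thus $T_{\mathbb R}$ cannot be omitted from Theorem 3.1(d), and Theorem 3.2(a) needs some restriction on the degrees. It also needs $\lambda>0$, since for $\lambda=0$ the diameter $\Delta$ takes only the values zero and one.

## VIII. Conclusions

We identified a slowest convex metric space for the generalized gossip algorithm. On every rooted network, its consensus time is of the order of the meeting time plus the scalar consensus time. For uniform gossip with a fixed positive weight, under the stated bounds on the degree ratio, we obtained its limiting profile and its moment decay rates.

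Two questions remain open here. We do not know whether the exponent $1/3$ in Theorem 3.2(a) is optimal. The almost sure rate on reversible networks is determined only within the factor $4/\lambda$.
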